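\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Sign Laws for Dynamics\\ Learned with One-Step Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a differential equation is fitted to samples through a numerical integrator, the integrator can decide whether the fitted equation decays or grows. Lu and Tsai showed that the learned eigenvalue of a non-expansive linear mode, scaled by the step size, lies in the integrator's stability region. They also classified the signs of its real and imaginary parts for five one-step methods. This paper gives a short proof of that result. One identity gives the signs of the real part, for conservative and dissipative data together. One inequality for the smallest root of a polynomial gives the direction of rotation. No root counting or information on the shape of a stability region is needed. The same approach settles the RK4 case that Lu and Tsai deferred: the smallest root turns every undamped oscillation below the Nyquist frequency into a growing one with the correct direction of rotation.
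\end{abstract}

\section{Introduction}

A common way to identify a dynamical system is to integrate a candidate equation numerically and adjust it until it reproduces the observations. The fitted equation then compensates for the error of the integrator, and may behave quite differently from the system that produced the data.

Consider the scalar equation $z'=\lambda z$ with $z(0)=Z_0\ne0$, observed at the times $mh,2mh,\dots,Nmh$. Here $h>0$ is the step size and $m,N$ are positive integers. Write
\[
\lambda h=a+i\theta,\qquad w=e^{\lambda h}.
\]
Applied to a candidate eigenvalue $\xi/h$, a one-step method multiplies the state by its stability function $p(\xi)$. The learning problem is therefore
\begin{equation}\label{eq:LS}
\min_{\xi}\ \frac1N\sum_{n=1}^N\bigl|Z_0\,p(\xi)^{mn}-Z_0\,w^{mn}\bigr|^2,
\end{equation}
where $\xi$ ranges over the complex numbers that are not poles of $p$. A minimizer $\xi$ gives the learned eigenvalue $\hat\lambda=\xi/h$. Two questions arise.
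\begin{itemize}
\item[Q1] \emph{Does the learned mode decay, keep its amplitude, or grow?}
\item[Q2] \emph{Does it rotate in the same direction as the true mode?}
\end{itemize}

The main result of Lu and Tsai \cite[Lemma~2.1, Theorem~2.1 and Corollary~2.1]{LT} answers both. Its first part, that the minimizer lies in the stability region, is immediate, and we keep their argument. The work lies in the classification of signs. Their proof of it runs through eleven paragraphs, divided by method and by type of data. It takes the location of the stability regions as known, and for RK3 it counts the roots in the unit disc and appeals to a tangency argument.

This paper contributes the following.
\begin{itemize}
\item For Q1, we write the real part of a minimizer as a positive multiple of a sum of two terms, one due to the method and one due to the damping. The signs are read off from this equation.
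\item For Q2, we select the root of smallest modulus and evaluate one logarithmic derivative. This treats RK2, RK3 and RK4 together, with or without damping.
\item The shorter proof gives more. The RK3 rotation law, argued in \cite{LT} for roots in the unit disc, is obtained on the whole Nyquist range. The range in which RK3 is shown to turn conservative data into growth increases from $6|1-w|<1$ (about $|\theta|<0.17$) to $|\theta|<2\pi/3$.
\item We answer both questions for RK4 with conservative or weakly damped oscillatory data. This extension is not used in the proof of the main result.
\end{itemize}
Read literally, the statement in \cite{LT} needs a choice of root and fails in a few degenerate cases. Remark~\ref{rem:scope} lists these points and shows that each qualification is necessary. The separate results of \cite{LT} on noise and on multistep methods are not considered here.

\subsection*{Related works}

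\textbf{Integrators in learning.}
The closest work is \cite{LT}, which contains the only earlier proof of the classification that we know of. As reported there, Terakawa and Yaguchi \cite{TY} had linked Runge--Kutta learning to stability regions and observed that the learned eigenvalue is not unique. Zhu, Jin, Zhu and Tang \cite{Zhu} describe the learned vector field by an expansion in $h$.

\textbf{Energy identities and stability regions.}
Lemma~\ref{lem:amp} is a scalar instance of the energy method for Runge--Kutta schemes; see Tadmor \cite{Tad02} and Sun and Shu \cite[Lemma~2.3]{SS}. On the imaginary axis it reduces to the classical $E$-polynomial; see Ketcheson, Kocsis and L\'oczi \cite[Section~4]{KKL}. These works deduce the size of $|p(\xi)|$ from the position of $\xi$, and we use the identity in the other direction. It is also known that the RK4 stability region contains a left half-disc of radius $2.61$ \cite{KKL,Tad24}. We need radius $5/2$ and verify it directly.

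\textbf{Zeros of polynomials.}
The estimate in Lemma~\ref{lem:rot} is the one behind Laguerre's theorem on polar derivatives \cite{Marden}. What we add is to apply it to the conjugate equation at a root of smallest modulus. None of the proofs below depends on a result from the cited works.

\section{Learning a linear mode with one-step methods}\label{sec:one}

We first identify the minimizers of \eqref{eq:LS}, then state the classification, and then give the two lemmas from which it follows. Throughout,
\[
\xi=x+iy,\qquad r=|\xi|.
\]
The explicit method RK$k$, $k=2,3,4$, has stability function $p_k(\xi)=\sum_{j=0}^k\xi^j/j!$. Explicit Euler, the implicit midpoint rule and implicit Euler are the cases $c=0,\frac12,1$ of the first row of Table~\ref{tab}.

\begin{table}[ht]
\caption{Stability functions and the terms of the identity $D\,(|p|^2-1)=Ax+E$.}\label{tab}
\medskip
\centering
\small
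\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcccc}
\toprule
Method & $p(\xi)$ & $D$ & $A$ & $E$\\
\midrule
$c=0,\frac12,1$ & $\dfrac{1+(1-c)\xi}{1-c\xi}$ & $|1-c\xi|^2$ & $2$ & $(1-2c)r^2$\\
RK2 & $p_2(\xi)$ & $1$ & $1+|1+\xi|^2$ & $\dfrac{r^4}{4}$\\
RK3 & $p_3(\xi)$ & $1$ & $\dfrac{(r^2+2x)^2+(2x+3)^2+3}{6}$ & $\dfrac{r^4(r^2-3)}{36}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:fit}
Except for the midpoint rule with $w=-1$, the equation
\begin{equation}\label{eq:fit}
p(\xi)=w
\end{equation}
has a solution. The minimum in \eqref{eq:LS} is then $0$, and the minimizers are the solutions of $p(\xi)^m=w^m$.
\end{lemma}

\begin{proof}
A nonconstant polynomial takes every value. The implicit Euler function omits only $0$, and the midpoint function omits only $-1$. The objective is nonnegative and vanishes exactly when $p(\xi)^m=w^m$.
\end{proof}

\subsection{Recovering the signs of $\lambda$}

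\begin{theorem}\label{thm:stab}
In the setting of Lemma~\ref{lem:fit}, let $a\le0$. Every minimizer satisfies
\[
|p(\xi)|=|e^{\lambda h}|\le1 .
\]
It lies on the boundary of the stability region $\{|p|\le1\}$ if and only if $a=0$.
\end{theorem}

\begin{proof}
Take moduli in $p(\xi)^m=w^m$. Points with $|p|<1$ are interior by continuity. Points with $|p|=1$ are boundary points by the open mapping theorem.
\end{proof}

Some conclusions depend on which solution of \eqref{eq:fit} is taken.

\begin{definition}[Least root]
A least root $\hat\xi$ is any solution of \eqref{eq:fit} of smallest modulus. We write $\hat r=|\hat\xi|$.
\end{definition}

This rule includes both choices made in the proofs of \cite{LT}: the RK2 root with $\Re\xi>-1$, and the RK3 root that is alone in the unit disc. For RK$k$, the number $\hat r$ is a continuous function of $w$, by continuity of the roots of a polynomial. The product of the $k$ roots has modulus $k!\,|1-w|$, so
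\begin{equation}\label{eq:size}
\hat r^{\,k}\le k!\,|1-w|.
\end{equation}

\begin{corollary}[Signs of the learned eigenvalue]\label{cor:main}
Let $\lambda\ne0$ and $a\le0$, and assume the Nyquist condition $|\theta|<\pi$. Let $\xi$ be any nonzero minimizer of \eqref{eq:LS}, for example any solution of \eqref{eq:fit}. Let $\hat\xi$ be any least root.

\noindent For conservative data, $a=0$:
\begin{enumerate}
\item Explicit Euler and RK2 give $\Re\xi<0$.
\item RK3 gives $\Re\hat\xi>0$ whenever $|\theta|<2\pi/3$.
\item Implicit Euler gives $\Re\xi>0$.
\item The midpoint rule gives $\Re\xi=0$.
\end{enumerate}
For dissipative data, $a<0$:
\begin{enumerate}\setcounter{enumi}{4}
\item Explicit Euler, RK2 and the midpoint rule give $\Re\xi<0$.
\item For each $\theta$ with $0<|\theta|<2\pi/3$, RK3 gives $\Re\hat\xi>0$ for all $a$ sufficiently close to $0$. It gives $\Re\xi<0$ whenever $|w|^2<8/9$.
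\item Implicit Euler gives $\Re\hat\xi=1-e^{-a}\cos\theta$. For every $h$, both signs occur as $\lambda$ varies.
\end{enumerate}
For both types of data and all five methods,
\begin{equation}\label{eq:rot}
\sign\Im\hat\xi=\sign\Im\lambda,
\end{equation}
with the single exception of RK2 when $\theta=0$ and $w<\frac12$.
\end{corollary}

The Appendix deduces the corollary from Lemmas~\ref{lem:amp} and~\ref{lem:rot}.

\begin{remark}[Comparison with the statement in \cite{LT}]\label{rem:scope}
Each added qualification is forced.
\begin{itemize}
\item If $\lambda=0$, then $\xi=0$ is a minimizer and the strict inequalities fail. In general, $0$ is a minimizer only when $w^m=1$, that is, when the samples are constant.
\item The rotation law needs a choice of root. If $\xi$ is an RK2 minimizer, so is $-2-\xi$, whose imaginary part is the opposite.
\item Since $p_2\ge\frac12$ on the real line, no RK2 minimizer is real when $0<w<\frac12$. Then \eqref{eq:rot} fails for every choice.
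\item In item 6 the damping must be weak in terms of $h$. If $\lambda$ is fixed and $h\to0$, then $\hat\xi\to0$ by \eqref{eq:size}, and $\hat\xi\,(1+O(\hat\xi))=w-1$ gives $\hat\xi/h\to\lambda$.
\item For the midpoint rule with $w=-1$ and $m=1$, the infimum $0$ is approached as $\xi\to\infty$ and is not attained. If $m\ge2$, replacing $w$ by $we^{2\pi i/m}$ leaves \eqref{eq:LS} unchanged, so Theorem~\ref{thm:stab} still holds. The Nyquist condition excludes $w=-1$.
\end{itemize}
\end{remark}

\subsection{Amplitude errors}

\begin{lemma}\label{lem:amp}
Each row of Table~\ref{tab} satisfies $D\,(|p|^2-1)=Ax+E$, with $A>0$ and $D>0$. Hence, at any point where $|p(\xi)|=|w|$,
\begin{equation}\label{eq:master}
A\,x=-E-D\,(1-|w|^2).
\end{equation}
\end{lemma}

\begin{proof}
The first row is $|1+(1-c)\xi|^2-|1-c\xi|^2=2x+(1-2c)r^2$. For the others, use $\Re\xi^2=2x^2-r^2$ and $\Re\xi^3=4x^3-3xr^2$:
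\begin{align*}
|p_2|^2-1&=\Re(2\xi+\xi^2+r^2\xi)+r^2+\tfrac14r^4
=x\,(2+2x+r^2)+\tfrac14r^4,\\
|p_3|^2-|p_2|^2&=\tfrac13\Re\bigl(\xi^3+r^2\xi^2+\tfrac12r^4\xi\bigr)+\tfrac1{36}r^6\\
&=x\bigl(\tfrac43x^2-r^2+\tfrac23xr^2+\tfrac16r^4\bigr)-\tfrac13r^4+\tfrac1{36}r^6 .
\end{align*}
The first identity is the RK2 row. The sum of the two is the RK3 row, with $6A=12+12x+8x^2+4xr^2+r^4$. Positivity is visible in the table.
\end{proof}

In \eqref{eq:master}, the term $-E$ is the bias of the method and the last term is the damping in the data.

\subsection{Rotation direction}

\begin{lemma}\label{lem:rot}
Let $p$ be a nonconstant real polynomial of degree at most $d$, let $w\notin\mathbb R$, and let $\xi$ be a least root of $p(\xi)=w$. Then
\[
\frac{\Im\bigl(d\,p(\xi)-\xi p'(\xi)\bigr)}{\Im w}\ge0 .
\]
\end{lemma}

\begin{proof}
The zeros $\eta_j$ of $p-\bar w$ are the conjugates of the zeros of $p-w$, so $|\eta_j|\ge|\xi|$. None equals $\xi$, because $w\ne\bar w$. The logarithmic derivative of $p-\bar w$ at $\xi$ gives
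\[
\frac{\Im(\xi p'(\xi))}{\Im w}
=2\Re\frac{\xi p'(\xi)}{w-\bar w}
=\sum_j\Re\frac{2\xi}{\xi-\eta_j}
=\sum_j\Bigl(1-\frac{|\eta_j|^2-|\xi|^2}{|\xi-\eta_j|^2}\Bigr)\le d .\qedhere
\]
\end{proof}

\section{Learning a linear mode with RK4}\label{sec:rk4}

Lu and Tsai infer from the picture of the stability region near the origin that RK4 may learn growth from conservative data, and they postpone the analysis of the quartic \cite[Remark~2.1]{LT}. For the least root, growth occurs at every nonzero frequency in the Nyquist range.

\begin{theorem}\label{thm:rk4}
Let $p=p_4$, $a\le0$ and $0<|\theta|<\pi$, and let $\hat\xi$ be any least root.
\begin{enumerate}
\item[\rm(i)] $\sign\Im\hat\xi=\sign\Im\lambda$.
\item[\rm(ii)] $\Re\hat\xi>0$ if $a=0$. For fixed $\theta$, the same holds for all $a<0$ sufficiently close to $0$.
\item[\rm(iii)] If $|w|<\frac12$, every minimizer has negative real part.
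\end{enumerate}
\end{theorem}

Part (i) comes with the RK3 case, because $4p-\xi p'$ is the same polynomial for the two methods. The proof is in the Appendix.

\section{Conclusion}

Two elementary facts account for the classification of Lu and Tsai. Equation~\eqref{eq:master} weighs the bias of the integrator against the damping of the data, and Lemma~\ref{lem:rot} shows that the least root keeps the direction of rotation. Among the methods in Table~\ref{tab}, the bias vanishes identically only for the implicit midpoint rule. This is why that rule preserves both conservation and dissipation, the property for which it is recommended in \cite{LT}.

\section{Appendix}

\subsection{Proofs for Section~\ref{sec:one}}

By Theorem~\ref{thm:stab}, equation \eqref{eq:master} holds at every minimizer. The hypotheses of the corollary give $w\ne1$, so the solutions of \eqref{eq:fit} are nonzero. They also give $\sign\Im w=\sign\Im\lambda$.

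\paragraph{Proof of Corollary~\ref{cor:main} (Real part).}
The term $-D(1-|w|^2)$ in \eqref{eq:master} is zero if $a=0$ and negative if $a<0$. The term $-E$ is negative for explicit Euler and RK2, zero for the midpoint rule, and positive for implicit Euler. This proves items 1, 3, 4 and 5. Item 7 follows from $\hat\xi=1-1/w$.

For RK3, equation \eqref{eq:master} reads
\begin{equation}\label{eq:rk3}
A\,x=\tfrac1{36}\,r^4(3-r^2)-(1-|w|^2).
\end{equation}
Let $a=0$. The modulus $\hat r$ is continuous in $\theta$ and vanishes at $\theta=0$. If $\hat r^2=3$, then \eqref{eq:rk3} gives $\Re\hat\xi=0$, so $w=p_3(\pm i\sqrt3)=e^{\pm2\pi i/3}$. Hence $0<\hat r^2<3$ for $0<|\theta|<2\pi/3$, and the right side of \eqref{eq:rk3} is positive at $r=\hat r$. This is item 2. That right side is continuous in $w$, so it stays positive for $a<0$ close to $0$. Finally, $r^4(3-r^2)=4-(r^2-2)^2(r^2+1)\le4$, so $Ax\le|w|^2-\frac89$ at every minimizer. This completes item 6. \qed

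\paragraph{Proof of Corollary~\ref{cor:main} (Imaginary part).}
Take $\xi=\hat\xi$. In the first row of Table~\ref{tab}, $\Im w=y/D$, which gives \eqref{eq:rot}.

For the Runge--Kutta methods, suppose first that $\theta\ne0$. Then $w\notin\mathbb R$, so $y\ne0$. We have
\begin{align*}
\Im(2p_2-\xi p_2')&=\Im(2+\xi)=y,\\
\Im(4p_k-\xi p_k')&=\Im\bigl(4+3\xi+\xi^2+\tfrac16\xi^3\bigr)
=\tfrac y6\bigl[(2x+3)^2+9-r^2\bigr],\qquad k=3,4 .
\end{align*}
The bracket is positive, since \eqref{eq:size} gives $r^k\le2\,k!<3^k$. By Lemma~\ref{lem:rot}, $y$ has the sign of $\Im w$.

If $\theta=0$, then $0<w<1$. The RK2 roots $-1\pm\sqrt{2w-1}$ are real exactly when $w\ge\frac12$. For RK3,
\[
0=\Im p_3(\xi)=\tfrac y6\bigl[(2x+\tfrac32)^2+\tfrac{15}4-r^2\bigr],
\]
and $r^2\le6^{2/3}<\frac{15}4$ by \eqref{eq:size}. Hence $y=0$. \qed

\subsection{Proofs for Section~\ref{sec:rk4}}

Part (i) of Theorem~\ref{thm:rk4} is the case $k=4$ above. Put $t=r^2$. One more step of the expansion in Lemma~\ref{lem:amp} is
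\[
|p_4|^2-|p_3|^2=\tfrac1{12}\Re\bigl(\xi^4+t\xi^3+\tfrac12t^2\xi^2+\tfrac16t^3\xi\bigr)+\tfrac1{576}t^4 .
\]
With $\Re\xi^4=8x^4-8x^2t+t^2$, it gives
\begin{equation}\label{eq:F}
F:=|p_4|^2-1=\frac23x^4+\frac{4+t}3x^3+\Bigl(2+\frac{t^2}{12}\Bigr)x^2
+\Bigl(2+\frac{t^2(t-6)}{72}\Bigr)x+\frac{t^3(t-8)}{576}.
\end{equation}
Direct expansion also gives
\begin{equation}\label{eq:Im4}
\Im p_4(\xi)=y\Bigl[(1+x)\Bigl(1-\frac t6\Bigr)+\frac{x^2(2+x)}3\Bigr].
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:rk4} (Conservative case).}
We first check that
\begin{equation}\label{eq:half}
|p_4(\xi)|<1\qquad\text{if } x\le0 \text{ and } 0<r\le\tfrac52 .
\end{equation}
For $x=0$ this follows from \eqref{eq:F}. On the arc $r=\frac52$, put $s=-x\in[0,\frac52]$. Comparing coefficients,
\begin{align*}
12F&=8s^4-41s^3+\tfrac{1009}{16}s^2-\tfrac{9841}{384}s-\tfrac{109375}{12288}\\
&\le8s^4-41s^3+\tfrac{2025}{32}s^2-\tfrac{1629}{64}s-8\\
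&=-8s\bigl(\tfrac52-s\bigr)\bigl(s-\tfrac{21}{16}\bigr)^2-3\bigl(s-\tfrac32\bigr)^2-\tfrac54<0 .
\end{align*}
The maximum modulus principle now gives \eqref{eq:half} in the interior of the half-disc.

Let $a=0$ and $0<|\theta|<\pi$, and suppose that a least root has $r=\frac52$. By \eqref{eq:half}, it has $x>0$. Then \eqref{eq:F} gives $0=F\ge5x^2+2x-\frac34$, so $x<\frac14$. The bracket in \eqref{eq:Im4} is therefore at most $(1+x)(\frac23x^2-\frac1{24})<0$, which contradicts part (i).

Since $\hat r$ is continuous in $\theta$ and vanishes at $\theta=0$, it follows that $0<\hat r<\frac52$ for $0<|\theta|<\pi$. As $|p_4(\hat\xi)|=1$, \eqref{eq:half} gives $\Re\hat\xi>0$. \qed

\paragraph{Proof of Theorem~\ref{thm:rk4} (Dissipative case).}
Fix $\theta$ and let $a\to0^-$. The least roots are bounded by \eqref{eq:size}. By continuity of $\hat r$, each of their limit points is a least root for $w=e^{i\theta}$, and so has positive real part. This proves the rest of (ii).

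For $t\ge0$ we have $t^2(t-6)\ge-32$ and $t^3(t-8)\ge-432$, with minima at $t=4$ and $t=6$. Thus \eqref{eq:F} gives $F\ge-\frac34$, that is, $|p_4|\ge\frac12$, whenever $x\ge0$. Theorem~\ref{thm:stab} then gives (iii). \qed

\end{document}
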